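# The Cost of the k-th Place: Tracking Top-k Influential Nodes in Dynamic Subcritical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the $k$ most influential individuals of a network can be tracked, with relative error, under a stream of edge weight updates. We treat both the linear threshold and the independent cascade model. Networks are assumed *subcritical*: the influence probabilities entering each node sum to at most $1-\alpha$. Cycles and unbounded degrees are allowed.

For every fixed $k\ge2$, we give a randomized algorithm with amortized update time $m^{1-1/(k-1)}(\alpha^{-1}\epsilon^{-1}\log n)^{O(k)}$ on streams fixed in advance. Here $n$ is the number of nodes, $m\ge n$ bounds the number of edges, and $\epsilon$ is the relative error. For constant $\alpha$ and $\epsilon$, the top two nodes thus cost polylogarithmic time, the top three about $m^{1/2}$, and the top four about $m^{2/3}$.

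We prove matching conditional lower bounds. For $k=3$, the exponent is optimal under the OMv hypothesis. For every $k\ge3$, it is optimal among combinatorial algorithms under the combinatorial clique hypothesis. Under SETH, the exponent of any algorithm tends to 1 as $k$ grows.

## 1. Introduction

Suppose a social platform suggests a few accounts to each new user. The suggestions should be the users whose posts currently spread farthest, and the interactions that determine this change constantly. Yang, Wang, Pei and Chen [17] formalized the task as tracking the top-$k$ influential individuals over a stream of edge weight updates. Their algorithm maintains random reverse reachable (RR) sets and has additive error $\epsilon n$. That error can exceed the influences being compared, so a follow-up [18] replaced it by an error relative to $I^k$, the $k$-th largest influence.

These papers determine how many RR sets are enough. They do not give a sublinear bound on the cost of an update with relative error. The method of [18] keeps about $n/I^k$ RR sets, and toggling one edge can move $I^2$ between $1$ and $\Theta(n)$. Even for $k=2$, it can therefore spend $\Omega(n)$ time on every update. We ask what the update time of the problem itself is.

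We answer this question for $\alpha$-subcritical networks. In the retweet model of [17], these are the networks where at least an $\alpha$ fraction of each user's posts are original. The table shows the update times for constant $\alpha$ and small constant $\epsilon$, without logarithmic factors. All entries hold under both influence models.

| $k$ | Amortized time (Theorem 1) | The exponent is optimal (Theorem 2) |
|---|---|---|
| $1,2$ | polylogarithmic | |
| $3$ | $m^{1/2}$ | for all algorithms, under OMv |
| fixed $k\ge4$ | $m^{1-1/(k-1)}$ | for combinatorial algorithms, under the clique hypothesis |

Under SETH, no exponent below 1 works for all fixed $k$. The jump between $k=2$ and $k=3$ is not caused by demanding high precision: under OMv, even an $m^{o(1)}$-approximation of the top three needs $m^{1/2-o(1)}$ time (Theorem 3).

The exponent has a simple explanation. At most $k-1$ nodes are much more influential than the $k$-th. If RR sets are cut at these *dominant* nodes, an update touches only a few of them. We show that the influence lost by cutting is nearly a sum of separate contributions, one per dominant node. One dominant node must owe its influence to many small contributions, and these take many updates to assemble. Each of the other $k-2$ can be replaced in a constant number of updates. Preparing for all choices of these $k-2$ nodes produces the exponent, and switching among them produces the lower bound.

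Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the decomposition. Section 5 shows how RR sets are updated, and Section 6 gives the tracking algorithm. Section 7 contains the lower bounds, and Section 8 concludes.

## 2. Related Work

Kempe et al. [11] formulated influence maximization under the two models. Borgs et al. [3] introduced RR sets, and Tang et al. [15] refined their analysis. Recent static algorithms run in almost linear time for any seed budget [14, 19].

Ohsaka et al. [12] and Yang et al. [17, 18] maintain RR sets under updates, much as Bahmani et al. [2] maintain random walks for PageRank. We take from [17] the update model, the inverted index, and the practice of making decisions with one sample and estimating with another.

Peng [13] gave an influence maximization algorithm for growing networks with $k\cdot\mathrm{poly}(\log n,1/\epsilon)$ amortized time. He also proved SETH lower bounds of $n^{1-o(1)}$ for the fully dynamic problem, under independent cascades and under linear thresholds with a prescribed set of eligible seeds. Our SETH bound is similar in spirit, but concerns a constant number of unrestricted individuals in subcritical networks. Jayaram et al. [8] showed that explicitly maintaining all PageRank values with relative error takes nearly linear update time. Their argument counts changes in the output, so it does not apply to an output of $k$ nodes.

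Three techniques we use come from elsewhere. Jeh and Widom [9] decomposed personalized PageRank through a set of hubs. Their identity rests on linearity, which influence lacks, and Lemma 1 is an approximate substitute. Tabulating answers for tuples of large sets is standard in set intersection and range mode structures [5, 4]. Finally, Jin and Xu [10] derived tight combinatorial bounds for dynamic problems from clique detection. Their $n^{2/3}$ bound for dynamic 2-pattern document retrieval essentially covers the case $r=2$ of the intersection problem in Section 7. Our contribution there is to embed that problem in the top $r+2$ influences.

## 3. Preliminaries

| Notation | Description |
|---|---|
| $I_u$, $I^i$ | Influence of $u$; the $i$-th largest influence |
| $p_{uv}=w_{uv}/W_v$ | Influence probability of the edge $(u,v)$ |
| $P_v$ | Random set of live in-neighbors of $v$ |
| $R_H(x)$ | RR set rooted at $x$ and cut at $H$ |
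| $\mathcal D_A(u)$ | Number of samples of pool $A$ that contain $u$ |
| $r$, $\Delta$, $N$ | $r=k-2$, $\ \Delta=m^{r/(r+1)}$, $\ N=m/\Delta$; so $N^r=\Delta$ |

### 3.1 The Influence Models

A network is a directed graph on $V$, $|V|=n$, with edge weights $w_{uv}$. Each node $v$ independently draws a *parent set* $P_v$ of in-neighbors [11].

* In the **linear threshold (LT)** model, $v$ has a self-weight $w_v$, and $W_v=w_v+\sum_u w_{uv}$. The set $P_v$ is $\{u\}$ with probability $p_{uv}=w_{uv}/W_v$, and is empty with the remaining probability.
* In the **independent cascade (IC)** model, we put $W_v=1$. Each $u$ belongs to $P_v$ independently with probability $p_{uv}=w_{uv}$.

Draw an *arc* $v\to u$ for each $u\in P_v$. Write $v\leadsto u$ if a path of arcs, possibly empty, leads from $v$ to $u$. The influence of $u$ is $I_u=\sum_v\Pr[v\leadsto u]\in[1,n]$.

The network is **$\alpha$-subcritical** if $\sum_u p_{uv}\le1-\alpha$ for every $v$. Influences in such a network can still be $\Theta(n)$.

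### 3.2 Influence in Dynamic Networks

The network starts with no edges and with self-weights 1. An update changes one edge weight or self-weight by any amount. An edge is present when its weight is positive. The **top-$k$ tracking problem** asks, after every update, for distinct nodes $u_1,\dots,u_k$ with
$$I_{u_i}\ge(1-\epsilon)I^i\qquad(i=1,\dots,k).$$

The following conventions hold throughout.

* The integer $k\ge2$ and a constant $c$ are fixed, and $\alpha,\epsilon\in[1/n,1/2]$. The case $k=1$ is contained in $k=2$.
* The stream has $T\le n^c$ updates and is independent of the algorithm's coins.
* The network is always $\alpha$-subcritical, satisfies $1\le W_v\le n^c$, and has at most $m$ edges, where $m\ge n$ is known.
* Arithmetic on reals, logarithms and uniform random numbers take unit time.

We write $\tilde O(\cdot)$ to hide factors $(\alpha^{-1}\epsilon^{-1}\log n)^{O(k)}$, and $x=e^{\pm\delta}y$ for $e^{-\delta}y\le x\le e^{\delta}y$. For a large constant $C=C(k,c)$, set
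$$\eta=\frac{\epsilon}{12k},\quad L=\Big\lceil \frac{C\ln n}{\alpha^{2}}\Big\rceil,\quad K=\Big\lceil \frac{C\ln n}{\eta^{2}}\Big\rceil,\quad \Lambda=\frac{32L}{\eta},\quad \Gamma=16K\Lambda^{k-1}.$$
"With high probability" (w.h.p.) means with failure probability $n^{-\Omega(C)}$. We use only $n^{O(k+c)}$ such events, so a union bound covers them all.

### 3.3 The Polling Method

For $H\subseteq V$, let $R_H(x)$ be the set of nodes reachable from $x$ without using an arc that leaves a node of $H$. It is found by an *exploration* that draws $P_v$ for each node $v\notin H$ reached. Ordinary RR sets are the case $H=\emptyset$.

We can draw $P_v$ in time $O((1+|P_v|)\log n)$. Under LT, search a tree of prefix sums of the weights entering $v$. Under IC, keep also the prefix sums of $-\ln(1-p_{uv})$, and skip to the next live edge using an exponential variable. An update changes these trees in $O(\log n)$ time.

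**Fact 1.** *Except with probability $e^{-\alpha^2L/2}$, the exploration of $R_H(x)$ draws fewer than $L$ arcs, and so $|R_H(x)|\le L$.*

*Proof.* Let $\xi_i$ be the size of the $i$-th parent set drawn, or 0 if the exploration has ended. If $\xi_1+\dots+\xi_L<L$, at most $L$ nodes are found in the first $L$ steps, so the exploration ends within those steps. In both models, conditionally on the past,
$$\mathrm E[(1-\alpha)^{-\xi_i}]\le\exp\Big((1-\alpha)\big(\tfrac1{1-\alpha}-1\big)\Big)=e^\alpha .$$
By Markov's inequality, $\Pr[\sum_{i\le L}\xi_i\ge L]\le((1-\alpha)e^\alpha)^L\le e^{-\alpha^2L/2}$. ∎

The next fact is the Chernoff bound for Poisson variables.

**Fact 2.** *Let $D$ be Poisson with mean $\mu$. W.h.p., $D=e^{\pm\eta}\mu$ if $\mu\ge K/8$, and $D<K/2$ otherwise.*

## 4. Cutting RR Sets at Dominant Nodes

Fix $H\subseteq V$. Define
$$b(u)=\sum_{v\in V}\Pr[u\in R_H(v)],\qquad g(h,u)=\sum_{x\notin H}p_{xh}\Pr[u\in R_H(x)].$$
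The first quantity counts the nodes that reach $u$ without passing through $H$. A node $h\in H$ should supply about $I_h\,g(h,u)$ more. This is not exact, because paths can overlap or return to a node. The error is small when $H$ is well separated in influence from the other nodes.

**Lemma 1.** *Suppose $|H|<k$, $I_z\le\varphi$ for all $z\notin H$, and $I_h\ge 8L\varphi/\eta$ for all $h\in H$. Then every $u\notin H$ satisfies*
$$I_u=e^{\pm\eta}J(u),\qquad\text{where }J(u)=b(u)+\sum_{h\in H}I_h\,g(h,u).$$

*Proof.* If $H=\emptyset$, then $J(u)=I_u$. Otherwise $\varphi\le n$. For $h\in H$ and $x\notin H$, let $A_{hx}$ be the event that $x\in P_h$ and $u\in R_H(x)$. These two conditions are independent, so $\sum_x\Pr[A_{hx}]=g(h,u)$.

Fix $h$ and $x$, and put $Z=R_H(x)\setminus H$. Condition on $x\in P_h$ and on an exploration of $R_H(x)$ with $u\in Z$. Let $G'$ be the graph of arcs with $h\to x$ and all arcs out of nodes of $Z$ removed.

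The parent sets outside $Z\cup\{h\}$ are unaffected by the conditioning. The set $P_h\setminus\{x\}$ is empty under LT and has its unconditioned law under IC. Hence $G'$ can be coupled as a subgraph of an unconditioned graph that has the same arcs out of all nodes outside $Z\cup\{h\}$.

Let $a_v=\Pr[v\leadsto h]$ and $\zeta_v=\sum_{z\in Z}\Pr[v\leadsto z]$, using unconditioned probabilities. Then $\sum_v a_v=I_h$ and $\sum_v\zeta_v\le|Z|\varphi$. The coupling gives
$$\Pr[v\text{ reaches }Z\text{ in }G']\le\zeta_v,\qquad a_v-\zeta_v\le\Pr[v\text{ reaches }h\text{ in }G']\le a_v. \tag{1}$$
For the middle inequality, note that a simple path to $h$ in the unconditioned graph lies in $G'$ if it avoids $Z$.

*Upper bound.* Suppose $v\leadsto u$ and $u\notin R_H(v)$. Take a simple path from $v$ to $u$, let $h$ be its last node in $H$, and let $x$ be the next node. Then $A_{hx}$ holds and $v\leadsto h$. A node that reaches $h$ must reach $h$ or $Z$ in $G'$. By (1), this has conditional probability at most $a_v+\zeta_v$. Summing over $v$, $h$ and $x$,
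$$I_u\le b(u)+\sum_{h,x}\mathrm E\big[\mathbf 1_{A_{hx}}(I_h+|Z|\varphi)\big].$$

*Lower bound.* Let $B_{vhx}$ be the event that $A_{hx}$ holds and that, in $G'$, the node $v$ reaches $h$ but does not reach $Z$. By (1), its conditional probability is at least $a_v-2\zeta_v$.

On $B_{vhx}$, every walk from $v$ to $u$ uses $h\to x$. Otherwise its part up to the first node of $Z$ would lie in $G'$. In particular $u\notin R_H(v)$.

For fixed $v$, the events $B_{vhx}$ are disjoint. Suppose $B_{vhx}$ and $B_{vh'x'}$ both hold for different pairs. Go from $v$ to $h$ without using $h\to x$, take that arc, and continue to $u$ outside $H$. This walk must use $h'\to x'$, and can only do so before $h\to x$. Leave it at $x'$ and continue to $u$ outside $H$. The new walk avoids $h\to x$, a contradiction. Therefore
$$I_u\ge b(u)+\sum_{h,x}\mathrm E\big[\mathbf 1_{A_{hx}}(I_h-2|Z|\varphi)\big].$$

By the two bounds and Fact 1,
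$$|I_u-J(u)|\le2\varphi L\sum_h g(h,u)+2kn^2e^{-\alpha^2L/2}\le\frac\eta4J(u)+\frac\eta4 .$$
Since $J(u)\ge b(u)\ge1$, the right side is at most $\eta J(u)/2$. ∎

## 5. Updating RR Sets

We keep one data structure for each *scale* $\tau\in\{2^{\lceil\log_2n\rceil},\dots,2,1,\frac12\}$. Different scales use independent coins. This section describes one scale.

### 5.1 Pools of Partial RR Sets

A *sample* consists of a root and some stored parent sets. It *contains* the nodes reachable from the root through these sets. A contained node is *open* if its parent set is not stored. A new sample stores nothing.

A *pool* is a collection of samples with its own coins. There are two kinds.

* The **base pool** has $\mathrm{Poisson}(K/\tau)$ samples rooted at each node. Its counts are written $\mathcal D_0(u)$.
* A **hub pool** $(h,s)$ has $\mathrm{Poisson}(\min\{sw_{xh},\Gamma\})$ samples rooted at $x$, for each edge $(x,h)$. The *rate* $s$ is a power of $e^\eta$ in $[n^{-c},8Kn]$. There are $\sigma=O(\eta^{-1}\log n)$ rates.

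Hub pools use unnormalized weights, so a change in $W_h$ does not change their roots. It only changes which rate we consult.

A pool supports two operations.

* **Erase$(v)$** removes $P_v$ from every sample that stores it. It then discards the nodes that are no longer reachable from the root, together with their parent sets.
* **Refresh$(H)$** calls Erase$(h)$ for each $h\in H$. It then draws parent sets at open nodes outside $H$ until none remains.

When a weight entering $v$ or the self-weight of $v$ is updated, we call Erase$(v)$ in every pool. If the updated edge is $(x,v)$, then in each hub pool of $v$ we also replace the samples rooted at $x$ by a fresh Poisson number of new ones. Nothing is explored at this point. A pool is refreshed only when it is about to be used.

**Lemma 2.** *Suppose the sequence of operations on a pool is independent of its coins. Right after Refresh$(H)$, its samples are independent explorations of $R_H(\cdot)$ in the current network, given their roots. In the base pool, $\mathcal D_0(u)$ is then Poisson with mean $Kb(u)/\tau$. In a hub pool $(h,s)$, the count of $u\notin H$ is Poisson with mean*
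$$\sum_{x\notin H}\min\{sw_{xh},\Gamma\}\Pr[u\in R_H(x)].$$

*Proof.* Fix the operations and the roots. We show by induction that each sample is an independent exploration of $R_Q(\cdot)$ in the current network, for a set $Q$ determined by the operations since its creation.

A new sample has $Q=V$. Erase$(v)$ replaces $Q$ by $Q\cup\{v\}$. After that, changing the law of $P_v$ does not affect the law of the exploration. Refresh$(H)$ first passes to $Q\cup H$, and then continues the exploration with fresh parent sets, which gives $Q=H$.

The number of samples at each root is redrawn whenever its prescribed mean changes. The claims about counts follow by Poisson thinning. ∎

Each pool has an inverted index listing, for every node, the samples where it is open and those where its parent set is stored. It also records which of these lists are nonempty. Refresh$(H)$ can thus skip the samples waiting at $H$ without inspecting them.

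Call the creation of a sample, or the removal of $P_v$ from a sample by Erase$(v)$, an *event*. By Fact 1 and Lemma 2, w.h.p. every sample always has at most $L$ nodes and arcs. A sample loses nodes only at an event or at its deletion, and gains at most $L$ nodes between two events. Therefore

> (2) the work in a pool, and the number of changes to its counts, are $\tilde O(1)$ per event and per operation.

### 5.2 Which Pools Are Kept

Besides the base pool, we use hub pools in three roles. Pools in different roles are separate objects, even if they have the same $(h,s)$.

**Standing pools.** A node becomes *large* when its in-degree reaches $\Delta$, and stays large until its in-degree falls below $\Delta/2$. There are at most $2N$ large nodes. Each has a standing pool at every rate for as long as it is large. For $k=2$, no standing pools are kept.

**Temporary pools.** These are built for nodes that are not large, and are discarded after one answer.

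**Anchor pools.** These are built and deleted by Algorithm 1 below. At most $k\sigma$ exist at a time.

Standing and temporary pools are built edge by edge. To build an anchor pool $(h,s)$, draw $\mathrm{Poisson}(s\sum_xw_{xh})$ edges in proportion to their weights, and keep each draw $(x,h)$ with probability $\min\{1,\Gamma/(sw_{xh})\}$. W.h.p. this takes $\tilde O(1+sW_h)$ time, whatever the degree of $h$.

### 5.3 Maintaining Node Rankings

A *combination* $\mathcal C$ is a set of at most $r$ standing pools and at most one anchor pool. It may be empty. For each combination we keep a search tree. The tree holds the nodes $u$ with $\mathcal D_A(u)>0$ for **all** $A\in\mathcal C$, ordered by the key
$$\mathcal D_0(u)+\sum_{A\in\mathcal C}\mathcal D_A(u).$$
Empty trees are not stored, so a pool costs nothing until samples are put in it.

There are $\tilde O(N^r)=\tilde O(\Delta)$ combinations, and a standing pool lies in $\tilde O(N^{r-1})$ of them. Hence

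> (3) a count change costs $\tilde O(\Delta)$ in the base pool or an anchor pool, $\tilde O(\Delta/N)$ in a standing pool, and $\tilde O(1)$ in a temporary pool.

**Lemma 3.** *Let $\mathcal D(u)$ be the total count of $u$ in the base pool, a combination $\mathcal C$, and fewer than $k$ temporary pools. Let $Y$ be the set of nodes contained in the temporary pools, and let $|S|<k$. The $k$ nodes outside $S$ with the largest $\mathcal D$ can be found in time $\tilde O(1+|Y|)$. The nodes whose $\mathcal D$ reaches a given threshold can be listed in additional time $\tilde O(1)$ each.*

*Proof.* Consider the trees of the at most $2^{k-1}$ subsets of $\mathcal C$. Every key of $u$ in these trees is at most $\mathcal D(u)$. If $u\notin Y$, its key equals $\mathcal D(u)$ in the tree of $\{A\in\mathcal C:\mathcal D_A(u)>0\}$.

Evaluate $\mathcal D$ on $Y$ and on the $2k$ largest entries of each tree. If a node $u$ is missed, then more than $k$ evaluated nodes outside $S$ have $\mathcal D$ at least $\mathcal D(u)$. This proves the first claim. For the second, scan $Y$, and scan each tree down to the threshold. ∎

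## 6. Tracking the Top-k Influential Nodes

### 6.1 Collecting Influential Nodes

Algorithm 1 runs after every update. It descends through the scales, collecting nodes in a set $S$ together with estimates $\tilde I$. Nodes found at larger scales serve as the dominant nodes at smaller ones.

> **Algorithm 1.** Set $S=\emptyset$. For $\tau=2^{\lceil\log_2n\rceil},\dots,1,\frac12$, *visit* scale $\tau$ as follows.
>
> 1. Let $\theta$ be the least of $4\tau,4\tau\Lambda,\dots,4\tau\Lambda^{k-1}$ such that no estimate in $S$ lies in $(\theta,\Lambda\theta]$. Put $H=\{h\in S:\tilde I_h>\Lambda\theta\}$.
> 2. Delete the anchor pools at this scale of nodes outside $H$. Call Refresh$(H)$ on the base pool.
> 3. For each $h\in H$, let $s_h$ be the least power of $e^\eta$ with $s_hW_h\ge K\tilde I_h/\tau$.
> 4. If $H\ne\emptyset$, let $a\in H$ maximize $\mathcal D_0(a)$. Select the anchor pool $(a,s_a)$, building it if it is absent. For every other $h\in H$, select the standing pool $(h,s_h)$ if $h$ is large, and otherwise build and select a temporary pool $(h,s_h)$. Call Refresh$(H)$ on the selected pools.
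> 5. Let $\mathcal D(u)$ be the total count in the base pool and the selected pools. For $u\notin S$, define $\tilde I_u=\tau\mathcal D(u)/K$. Find the $k$ largest of these estimates by Lemma 3, and add to $S$ those nodes among them with $\tilde I_u\ge\tau$.
> 6. If $|S|\ge k$, return the $k$ nodes of $S$ with the largest estimates, in decreasing order.

Since $|S|<k$ at the start of a visit, one of the $k$ intervals in Step 1 is empty. Also $|H\setminus\{a\}|\le r$, so the selected standing and anchor pools form a combination.

### 6.2 Quality Guarantee

We maintain the following invariant at the start of each visit, where $j=|S|<k$:
$$\tilde I_h=e^{\pm3j\eta}I_h\ \text{ for }h\in S,\qquad I_u\le4\tau\ \text{ for }u\notin S. \tag{4}$$
It holds at the largest scale. Note that $3k\eta=\epsilon/4\le1/8$.

**Lemma 4.** *Fix the coins of all scales larger than $\tau$, and consider a visit to $\tau$ at which (4) holds. W.h.p.:*

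*(a) every $u\notin S$ with $\max\{I_u,\tilde I_u\}\ge\tau/2$ has $\tilde I_u=e^{\pm3(j+1)\eta}I_u$;*

*(b) $\mathcal D(u)\le2\Gamma$ for every $u\notin H$;*

*(c) if $H\neq\emptyset$, then $s_aW_a\le4k\,\mathcal D_0(a)$.*

*Proof.* By (4) and Step 1, nodes outside $H$ have influence at most $2\theta$, and nodes in $H$ have influence at least $\Lambda\theta/2$. So Lemma 1 applies with $\varphi=2\theta$. For $u\notin H$, put
$$\mu(u)=\frac K\tau b(u)+\sum_{h\in H}s_hW_h\,g(h,u).$$
Step 3 gives $s_hW_h=e^{\pm(3j+1)\eta}KI_h/\tau$. Hence
$$\mu(u)=e^{\pm(3j+2)\eta}\,KI_u/\tau,\qquad\text{and so}\qquad \mu(u)\le4K\theta/\tau\le\Gamma. \tag{5}$$
For $x\notin H$ we have $s_hw_{xh}\le s_hW_h\,g(h,x)\le\mu(x)\le\Gamma$. Thus the cap in Lemma 2 has no effect, and the selected pool of $h$ has mean count $s_hW_h\,g(h,u)$ at $u$.

We next check independence. The stream and the larger scales determine all visits to $\tau$, along with their sets $H$ and rates $s_h$. So Lemma 2 applies to the base pool. Once the coins of the base pool are fixed too, all operations on hub pools are determined, and Lemma 2 applies to them. Their mean counts do not depend on which node is the anchor. Therefore $\mathcal D(u)$ is Poisson with mean $\mu(u)$.

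Part (b) now follows from (5) and Fact 2. For (a), either hypothesis implies $\mu(u)\ge K/8$: the bound $I_u\ge\tau/2$ does so by (5), and the bound $\tilde I_u\ge\tau/2$ does so by Fact 2. Then $\mathcal D(u)=e^{\pm\eta}\mu(u)$, and (5) gives the claim.

For (c), let $h^*\in H$ maximize $b$. A path to a node of $H$ meets $H$ for a first time, so every $h\in H$ has
$$I_h\le\sum_{h'\in H}b(h')\le k\,b(h^*).$$
The mean of $\mathcal D_0(h^*)$ is thus $Kb(h^*)/\tau\ge K\Lambda\theta/(2k\tau)\ge K$. By Fact 2,
$$\mathcal D_0(a)\ge\mathcal D_0(h^*)\ge\frac{Kb(h^*)}{2\tau}\ge\frac{KI_a}{2k\tau}\ge\frac{s_aW_a}{4k}.\qquad∎$$

**Lemma 5.** *W.h.p., (4) and the conclusions of Lemma 4 hold at every visit, and every run of Algorithm 1 returns nodes with $I_{u_i}\ge(1-\epsilon)I^i$. Moreover, at the last visit of a run, the set*
$$S^*=\{u:\tilde I_u\ge e^{-\epsilon/2}\tilde I_{u_k}\}$$
*contains every node with $I_u\ge I^k$ and no node with $I_u<(1-\epsilon)I^k$.*

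*Proof.* We use induction over the scales, from largest to smallest. Suppose a visit does not return. Then it adds every node outside $S$ whose estimate is at least $\tau$. By Lemma 4(a), the remaining nodes have influence at most $2\tau$. Any added nodes have error $e^{\pm3(j+1)\eta}$, and in that case the new set $S$ has at least $j+1$ members. So (4) holds at scale $\tau/2$.

At $\tau=1/2$, every node has an estimate of at least $\tau$, since $I_u\ge1$. The algorithm therefore returns.

Consider the last visit, and put $\kappa=\epsilon/4$. Every node whose influence or estimate is at least $\tau/2$ has $\tilde I_u=e^{\pm\kappa}I_u$. The returned nodes have the $k$ largest estimates overall, and these are at least $\tau$. Hence $I^i\ge e^{-\kappa}\tilde I_{u_i}\ge\tau/2$ for $i\le k$. The true top $i$ nodes are then accurately estimated too, and we get
$$\tilde I_{u_i}=e^{\pm\kappa}I^i .$$
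It follows that $I_{u_i}\ge e^{-2\kappa}I^i\ge(1-\epsilon)I^i$.

If $I_u\ge I^k$, then $\tilde I_u\ge e^{-\kappa}I^k\ge e^{-2\kappa}\tilde I_{u_k}$, so $u\in S^*$. If $u\in S^*$, then $\tilde I_u\ge\tau/2$, and $I_u\ge e^{-4\kappa}I^k\ge(1-\epsilon)I^k$. ∎

### 6.3 Update Cost

**Lemma 6.** *W.h.p., the total time for $T$ updates is $\tilde O((n+T)\Delta)$.*

*Proof.* There are $O(\log n)$ scales, so fix one. W.h.p. every hub pool has at most $2\Gamma$ samples per edge. By (2) and (3), it suffices to count events and weight them by their cost.

*Erasures and redrawn edges.* Parent sets are drawn only during a refresh. After a refresh, no sample stores $P_v$ for $v\in H$. By Lemma 4(b), at most $2\Gamma$ samples store $P_v$ for $v\notin H$. So every Erase causes at most $2\Gamma$ events, however influential $v$ has become in the meantime.

A pool receives at most $k$ Erase calls and one redrawn edge per update. This makes $\tilde O(1)$ events per pool. There are $\tilde O(1)$ base and anchor pools, at cost $\tilde O(\Delta)$ per event, and $\tilde O(N)$ standing pools, at cost $\tilde O(\Delta/N)$ per event. The total is $\tilde O(\Delta)$ per update.

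*The base pool.* Building it takes $\tilde O(n)$ events. Together with the previous paragraphs, this shows that its counts change $\tilde O(n+T)$ times in all.

*Standing pools.* When a node becomes large, it has $\lceil\Delta\rceil$ in-edges, so building its pools takes $\tilde O(\Delta)$ events. At least $\Delta/2$ edges into the node have been inserted since it last stopped being large, or since the start. Each of these insertions is charged $\tilde O(1)$ events.

*Temporary pools.* A visit builds fewer than $k$ of them, each for a node of in-degree below $\Delta$. This costs $\tilde O(\Delta)$, and so does Lemma 3.

*Anchor pools.* Define a *tenure* of a node $a$ to be a maximal run of consecutive visits to this scale in which $a\in H$. No anchor pool of $a$ is deleted during a tenure, so at most $\sigma$ are built in it. By Lemma 4(c), each build takes $\tilde O(1+\mathcal D_0(a))$ events and sampling time.

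At the last visit before the tenure, $a\notin H$, and so $\mathcal D_0(a)\le2\Gamma$. If there was no such visit, we count from the empty pool instead. Throughout the tenure, $\mathcal D_0(a)$ is therefore at most $2\Gamma$ plus the number of its increments since that moment.

Charge the term $2\Gamma$ to the current visit, and the rest to those increments. Different tenures of $a$ use disjoint sets of increments, so each increment is charged at most $\sigma$ times. The base pool has $\tilde O(n+T)$ increments in all. Anchor builds thus cause $\tilde O(n+T)$ events, each of cost $\tilde O(\Delta)$. ∎

Lemmas 3, 5 and 6 give our main algorithmic result.

**Theorem 1.** *Fix $k\ge2$, and adopt the conventions of Section 3.2. Under both the LT and the IC model, with probability at least $1-1/n$, Algorithm 1 solves top-$k$ tracking in $\alpha$-subcritical networks over $T$ updates in total time*
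$$(n+T)\cdot m^{1-\frac1{k-1}}\cdot(\alpha^{-1}\epsilon^{-1}\log n)^{O(k)}.$$
*On request, it also lists a set containing every node of influence at least $I^k$ and none of influence below $(1-\epsilon)I^k$, in additional time $\tilde O(1)$ per listed node.*

The second statement is the full-recall guarantee of [17, 18]. The space is $\tilde O(m+n\Delta)$, for the pools and the search trees.

For comparison, Facts 1 and 2 allow recomputation from scratch in $\tilde O(n)$ time. On sparse networks, Theorem 1 is polynomially faster for every fixed $k$.

## 7. Lower Bounds

Say that an algorithm has *exponent $\beta$* if it processes $T$ updates in time $O((n+T)m^\beta)$, with all answers correct with probability at least $2/3$. We use three hypotheses, each for randomized algorithms.

* **OMv** [6]. Given an $M\times M$ Boolean matrix and then $M$ vectors one at a time, the Boolean products cannot be computed online in total time $O(M^{3-\delta})$ for any $\delta>0$.
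* **Combinatorial clique hypothesis** (see [10]). For fixed $\ell\ge3$ and $\delta>0$, no combinatorial algorithm detects an $\ell$-clique in an $M$-vertex graph in time $O(M^{\ell-\delta})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. Algorithm 1 and our reductions are combinatorial.
* **SETH.** We use its consequence for orthogonal vectors [7, 16]. For every $\delta>0$ there is $d$ such that an orthogonal pair between two sets of $M$ vectors in $\{0,1\}^{d\log_2M}$ cannot be detected in time $O(M^{2-\delta})$.

### 7.1 Encoding Set Intersection

Let $k\ge3$, so that $r=k-2\ge1$. Let $U$ be a set of $q\ge r+1$ elements. Let $\mathcal F_1,\dots,\mathcal F_r$ be families of subsets of $U$, with at most $q$ sets in all and total size $z$. We maintain a set $X\subseteq U$ and a *selection* $S_i\in\mathcal F_i$ for each $i$. A *witness* is an element of $X\cap S_1\cap\dots\cap S_r$.

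**Lemma 7.** *Under either model, there is an acyclic $\frac12$-subcritical network with $O(q)$ nodes, built by $O(q+z)$ updates, with the following properties. Changing the selection, or changing $X$ by one element, takes $O(1)$ updates. If a witness exists, every correct top-$k$ answer with $\epsilon=1/(2k)$ contains one.*

*Proof.* Create a node for each element, a node for each set of each family, and a node $t$. A *follower* of a node is a new node whose only in-edge comes from it, with probability $1/2$. The edges are as follows.

* The node $t$ has $16rq-2$ followers, so $I_t=8rq$.
* Each selected set influences $t$ with probability $1/(2r)$.
* Each element influences each set containing it with probability $1/(2q)$.
* Each element has four followers, whose edges are present exactly when the element is in $X$.

Under LT, give every edge weight 1. Give $t$ self-weight $r$, each set $S$ self-weight $2q-|S|$, and all other nodes self-weight 1. We set self-weights first, and change a selection by deleting before inserting. The network then stays $\frac12$-subcritical.

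Each selected set has influence $1+4q$. Followers and unselected sets have influence 1.

Consider an element $u$ in $j$ selected sets. Under LT, $\Pr[t\leadsto u]=j/(4rq)$. Under IC, this probability is smaller by at most $\binom j2/(4rq)^2$. So $t$ and its followers contribute between $2j-\frac14$ and $2j$ to $I_u$. The set nodes contribute at most $\frac12$ in total, and the followers of $u$ contribute $2\cdot\mathbf 1[u\in X]$. Hence
$$I_u\ge2r+\tfrac{11}4\ \text{ for a witness},\qquad I_u\le2r+\tfrac32\ \text{ for any other element}.$$

Suppose a witness exists. Together with $t$ and the $r$ selected sets, it shows that $I^k\ge2r+\frac{11}4$. A correct answer includes some node other than $t$ and the selected sets. This node has influence at least
$$\Big(1-\frac1{2r+4}\Big)\Big(2r+\frac{11}4\Big)>2r+\frac32,$$
so it is a witness. ∎

**Theorem 2.** *Consider top-$k$ tracking with $\epsilon=1/(2k)$ in acyclic $\frac12$-subcritical networks, under either model.*

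1. *Under OMv, for every $k\ge3$, no algorithm has exponent below $1/2$.*
2. *Under the combinatorial clique hypothesis, for every $k\ge3$, no combinatorial algorithm has exponent below $1-1/(k-1)$.*
3. *Under SETH, for every $\beta<1$ there is a $k$ for which no algorithm has exponent $\beta$.*

*Proof.* By Lemma 7, we can decide whether a witness exists by checking the $k$ returned nodes. We pad $U$ with unused elements when necessary. Let $\beta$ be the algorithm's exponent.

(1) Let $U=[M]$, let $\mathcal F_1$ consist of the rows of the matrix, and let every other family be $\{U\}$. For each vector, set $X$ to its support and select each row in turn. This computes the product. Both $m$ and $T$ are $O(M^2)$, so the total time is $O(M^{2+2\beta})$. OMv forces $\beta\ge1/2$.

(2) We detect a $(2r+1)$-clique in a graph on $M$ vertices. Let $U$ be the set of its $r$-cliques. For a vertex $y$, let $S(y)$ be the set of $r$-cliques in the neighborhood of $y$. Every family consists of all the sets $S(y)$.

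For each vertex $y_0$, set $X=S(y_0)$. Then, for each $r$-clique $\{y_1,\dots,y_r\}$ in the neighborhood of $y_0$, select $S(y_1),\dots,S(y_r)$. A witness appears at some point exactly when the graph has a $(2r+1)$-clique.

Both $m$ and $T$ are $O(M^{r+1})$, so the total time is $O(M^{(r+1)(1+\beta)})$. The hypothesis forces $(r+1)(1+\beta)\ge2r+1$, that is, $\beta\ge r/(r+1)$.

(3) We group coordinates into blocks, a device also used in [1]. Put $\delta=(1-\beta)/2$ and take the corresponding $d$. Let $X=U$ be the first set of vectors, and split the coordinates into $r>d$ nearly equal blocks. For each 0/1 pattern on block $i$, the family $\mathcal F_i$ has the set of vectors orthogonal to that pattern on the block. There are $O(M^{d/r})$ sets.

For each vector of the second set, select its $r$ patterns. A witness is a vector orthogonal to it. Both $m$ and $T$ are $O(M^{1+d/r})$. Up to logarithmic factors, the total time is $M^{(1+d/r)(2-2\delta)}$. For large $r$ this is $O(M^{2-\delta})$, a contradiction. ∎

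Adding isolated nodes until $n=m$ changes none of these time bounds, so Theorem 2 holds for sparse networks. Without this padding, the networks in part 2 have $n=O(M^r)$ nodes. On them, under the same hypothesis, combinatorial algorithms cannot polynomially beat recomputation.

### 7.2 Coarse Approximations of the Third Place

**Theorem 3.** *Assume OMv. For every $\beta<1/2$ there is $\gamma>0$ such that no algorithm of exponent $\beta$ maintains three distinct nodes of influence at least $I^3/m^\gamma$. This holds in acyclic $\frac12$-subcritical networks under either model.*

*Proof.* We modify the network of Theorem 2(1), with $r=1$. Let $B=\lceil M^\lambda\rceil$ for a small $\lambda>0$. Replace each element by $B^2$ copies, so that $q=MB^2$, and remove the followers of the elements. Give $t$ enough followers that $I_t=4q^2$.

Add a *collector* that influences each copy of each element of $X$ with probability $1/2$. Add a separate *decoy*, with enough followers to have influence $qB$.

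The selected row $S$ has influence $1+2q^2$. Each copy has influence at most $q+\frac32\le2q$. There are two cases.

* If $S\cap X=\emptyset$, then $t$ and its followers cannot reach the collector, whose influence is at most $1+q/2+M/4\le2q$. Here $I^3=qB$, and every node other than $t$, $S$ and the decoy has influence at most $2q$.
* If $S\cap X\ne\emptyset$, then $S$ reaches the collector with probability at least $B^2/(8q)$, in both models. The collector has influence at least $qB^2/4$, so $I^3\ge qB^2/4$.

An answer with approximation factor at most $B/5$ therefore contains the decoy exactly when $S\cap X=\emptyset$. So such answers solve OMv.

Both $m$ and $T$ are $O(q^2)$, and the total time is $O(M^{(1+2\lambda)(2+2\beta)})$. Choose $\lambda$ so that this exponent is below 3. Any $\gamma<\lambda/(2+4\lambda)$ gives $m^\gamma\le B/5$ for large $M$. ∎

## 8. Conclusions and Future Work

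In subcritical LT and IC networks, the top $k$ influential individuals can be tracked with relative error in $\tilde O(m^{1-1/(k-1)})$ amortized time, for every fixed $k\ge2$. Under standard hypotheses, polylogarithmic time is possible exactly for $k\le2$. The exponent is optimal for $k=3$, and optimal among combinatorial algorithms for every larger $k$.

Three questions remain open here. First, for $k\ge4$, how much can fast matrix multiplication lower the exponent? Second, does Theorem 1 extend to LT networks without self-weights, where RR sets can be long? Third, can it be made to hold for updates that depend on earlier answers, as happens when users follow the accounts recommended to them?
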